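\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}^2}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\,\mathrm{d}}
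\newcommand{\vs}{\varsigma}

\title{Nonlinear Propagator Models without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal trading problem of Abi Jaber, Bondi, De Carvalho, Neuman and Tuschmann, for strictly sublinear impact functions with bounded Lipschitz derivative. Their main theorem rests on a monotonicity condition, which we show fails under power-law decay whenever the impact function is strictly increasing. We replace it by a weaker, one-sided bound on the value function, which yields a unique optimal strategy on any filtered probability space. The bound holds for every admissible kernel and every positive slippage if the order flow, and the inventory when it is penalized, share an independent Brownian component of arbitrarily small volatility. If moreover the signals have Gaussian tails, the optimal strategy is the only solution of the nonlinear stochastic Fredholm equation. Without noise, a unique optimal strategy exists for a dense $G_\delta$ set of deterministic shifts of the initial inventory and distortion. An example on a Brownian filtration, with a bounded non-convolution kernel, shows that exceptional data may admit no optimal strategy.
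\end{abstract}

\begin{description}
\item[Mathematics Subject Classification:] 93E20, 60H30, 91G80
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal trading, concave price impact, power-law decay, stochastic Fredholm equation, regularization by noise
\end{description}

\section{Introduction}

The price impact of a large order grows roughly like the square root of its size, and it fades roughly like a power of the elapsed time \cite{BBDG}. Nonlinear propagator models capture both effects. Trading at rate $u$ moves the price at time $t$ by
\[
h\Big(g_t+\int_0^tG(t,s)u_s\dd s\Big),
\]
where the kernel $G$ describes the decay, $h$ describes the concavity, and $g$ is the distortion left by other orders. Optimal trading was studied for exponential $G$ by Alfonsi, Fruth and Schied \cite{AFS} and by Hey et al.\ \cite{HMMW}, and for linear $h$ by Abi Jaber and Neuman \cite{AN}.

Abi Jaber, Bondi, De Carvalho, Neuman and Tuschmann \cite{Source} treat general $G$ and $h$ with a stochastic signal. Their main result \cite[Theorem 2.6]{Source} gives a unique optimal strategy and identifies it as the only solution of a nonlinear stochastic Fredholm equation. It assumes that the marginal impact cost is a monotone operator, which for nonlinear $h$ they verify in the case of one exponential and $g=0$. Without monotonicity, they prove existence on countable probability spaces \cite[Theorem 2.10]{Source}. They obtain uniqueness if, among other conditions, the signals are also bounded and the slippage is large \cite[Theorem 2.11]{Source}.

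Countability excludes signals driven by Brownian motion. It is also assumed in the later existence theorem of De Carvalho, Ouazzani Chahdi and Szymanski \cite[Theorem 3.6]{DOS} for a related model. Lee \cite{Lee} has characterized the convolution kernels for which impact costs are nonnegative for all nondecreasing $h$ with $h(0)=0$. Power laws are among them, but nonnegative costs need not be convex. In fact, Proposition \ref{P:power} shows that monotonicity fails for power-law kernels whenever $h$ is strictly increasing and strictly sublinear.

Our goal is to dispense with both monotonicity and countability. We allow all kernels that are admissible in \cite{Source}. We allow those admissible impact functions whose derivative is Lipschitz, which include the ones used in the numerical study there. The results are as follows.

\textbf{Existence and uniqueness from the value function.}
Regard the optimal value as a function of deterministic shifts of the initial inventory and of $g$. Theorem \ref{T:main} shows that a quadratic upper bound on its second differences, at the given data only, forces all maximizing sequences to converge. Monotonicity implies this bound. The proof has to compensate for the fact that the operator induced by $G$ is compact path by path, but in general not on the space of adapted strategies.

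\textbf{Noisy order flow and the Fredholm equation.}
Suppose that the order flow has a Brownian component, independent of the other inputs, which also enters the inventory if inventory is penalized. Theorem \ref{T:noise} shows that the bound then always holds. If the signals have Gaussian tails, we also prove that the Fredholm equation has exactly one solution. This is the whole conclusion of \cite[Theorem 2.6]{Source}, with no sign, shape or smallness condition on $G$ or $h$.

\textbf{The noiseless problem.}
For arbitrary data, a unique optimal strategy exists after a generic deterministic shift (Theorem \ref{T:generic}). Some exception is necessary: Theorem \ref{T:counter} gives a model on a Brownian filtration, with a bounded non-convolution kernel, that has no optimal strategy. So countability cannot simply be deleted from \cite[Theorem 2.10]{Source}.

\textbf{Related methods.}
In deterministic control, the link between regularity of the value function and uniqueness of optimizers is classical \cite{CS}, as is its use for generic existence in perturbed optimization \cite{EL}. Cardaliaguet and Souganidis \cite{CaSo} use semiconcavity to construct optimal trajectories for finite-dimensional problems with random coefficients. Their argument goes through a continuity equation on $\R^d$, whereas our state is a curve and we compare strategies directly.

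Brownian inventory risk appears in \cite{CGW,CL}. In \cite{Weak}, a small noise is added to an execution problem with a decay kernel in order to work in the weak formulation. Our strategies are adapted to the filtration given in advance. We use the entropy representation of quadratic costs \cite{Fo} and the passage between weak and strong piecewise constant controls \cite{BD}. That noise restores uniqueness for forward-backward systems is known in the Markovian case \cite{MPY,De}, and our entropy and Gronwall argument is modeled on the one for McKean--Vlasov equations in \cite{La}. The last step of the counterexample is Tsirelson's argument \cite{Ts,Yor}.

\paragraph{Organization of the paper.}
Section \ref{S:results} describes the model and states the results. Sections \ref{S:main} and \ref{S:noise} prove Theorems \ref{T:main} and \ref{T:noise}. Section \ref{S:short} proves the generic result and two propositions, and Section \ref{S:counter} constructs the counterexample.

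\section{Problem formulation and main theoretical results}\label{S:results}

Let $T>0$ and let $(\Omega,\F,(\F_t)_{t\le T},\PP)$ satisfy the usual conditions, with $\F=\F_T$. Write $\E_t=\E[\,\cdot\,|\F_t]$. The norm of $L^p=L^p([0,T])$ is $|\cdot|_p$, and the scalar product of $L^2$ is $(\cdot,\cdot)$. Let $\LL$ be the Hilbert space of progressively measurable processes with $\|u\|^2:=\E|u|_2^2<\infty$.

The data are an initial inventory $X_0\in\R$, a slippage $\gamma>0$, penalties $\phi,\varrho\ge0$, signals $\alpha,g\in\LL$, a kernel $G$ and an impact function $h$. The following assumption is in force throughout.

\begin{assumption}\label{A:standing}
The Volterra kernel $G$ is measurable and $C_G:=\sup_t\int_0^tG(t,s)^2\dd s<\infty$. The function $h:\R\to\R$ has a bounded Lipschitz derivative, and $|h(y)|\le C(1+|y|^\zeta)$ for some $\zeta\in(0,1)$.
\end{assumption}

For a trading rate $u\in\LL$, put
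\[
X^u_t=X_0+\int_0^tu_s\dd s,\qquad(\GG u)_t=\int_0^tG(t,s)u_s\dd s,\qquad Z^u=g+\GG u.
\]
The agent maximizes
\begin{equation}\label{eq:J}
\J(u)=\E\Big[\int_0^T\Big(\alpha_t-\frac\gamma2u_t-h(Z^u_t)\Big)u_t\dd t-\frac\phi2\int_0^T(X^u_t)^2\dd t-\frac\varrho2(X^u_T)^2\Big],
\end{equation}
which is \cite[(2.10)]{Source} up to an additive constant. Set
\[
\kappa_t=\phi(T-t)+\varrho,\qquad\mathbf A(u)_t=h(Z^u_t)+\E_t\int_t^TG(s,t)h'(Z^u_s)u_s\dd s.
\]
We use two facts from \cite[Lemmas 4.2 and 4.3]{Source}. First, $\J$ is G\^ateaux differentiable, and its critical points are the solutions of the nonlinear stochastic Fredholm equation
\begin{equation}\label{eq:F}
\gamma u_t+\mathbf A(u)_t+\kappa_t\int_0^tu_s\dd s+\E_t\int_t^T\kappa_su_s\dd s=\alpha_t-\kappa_tX_0,\qquad\mathrm dt\otimes\PP\text{-a.e.}
\end{equation}
Second, $\J+\frac\gamma2\|\cdot\|^2$ is concave under the monotonicity condition
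\begin{equation}\label{eq:M}
\E\big(u-v,\mathbf A(u)-\mathbf A(v)\big)\ge0,\qquad u,v\in\LL.\tag{M}
\end{equation}
This condition excludes the case of greatest empirical interest.

\begin{proposition}\label{P:power}
Let $G(t,s)=(t-s)^{\nu-1}\one_{\{s<t\}}$ with $\nu\in(\frac12,1)$, and let $h$ be strictly increasing. Then $\J$ is not concave, whatever the other data are. In particular, \eqref{eq:M} fails.
\end{proposition}

\subsection{Main results on existence of the optimal strategy}

\begin{definition}
The problem is \emph{well posed} if all maximizing sequences of $\J$ converge in $\LL$ to the same strategy $\hat u$.
\end{definition}

In that case $\hat u$ is the unique optimal strategy, because $\J$ is continuous, and it solves \eqref{eq:F}.

Let $\HH=\R\times L^2$, with scalar product $z\cdot z'$ and norm $|z|$. For $z=(x,w)\in\HH$, let $\mathcal V(z)$ be the supremum of \eqref{eq:J} when $(X_0,g)$ is replaced by $(X_0+x,g+w)$. The curve $w$ is deterministic, and it can be read as a distortion inherited from before time $0$. Put $|z|_4^2=x^2+|w|_4^2$. Our substitute for \eqref{eq:M} is the existence of a constant $K$ such that
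\begin{equation}\label{eq:Q}
\mathcal V(z)+\mathcal V(-z)-2\mathcal V(0)\le K|z|_4^2\qquad\text{for all $z$ near $0$ in }\R\times L^4.\tag{Q}
\end{equation}

\begin{theorem}\label{T:main}
If \eqref{eq:Q} holds, the problem is well posed. In particular, there is a unique optimal strategy, and it solves \eqref{eq:F}. Moreover, \eqref{eq:M} implies \eqref{eq:Q}.
\end{theorem}

The proof is in Section \ref{S:main}. We next give a condition on the signals alone that implies \eqref{eq:Q}. Let $W$ be the canonical process on Wiener space and $(\mathcal B_t)$ its natural filtration.

\begin{definition}\label{D:noise}
The model has \emph{noise level} $\sigma>0$ if the following hold. The probability space is the product of an arbitrary filtered space $(\Omega^0,(\F^0_t),\PP^0)$ satisfying the usual conditions with Wiener space, and $\F_t$ is $\F^0_t\otimes\mathcal B_t$ augmented by the null sets. For some $\alpha^0,g^0\in\LL$ defined on $\Omega^0$,
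\begin{equation}\label{eq:noise}
g_t=g^0_t+\sigma\int_0^tG(t,s)\dd W_s,\qquad\alpha_t=\alpha^0_t-\sigma\kappa_tW_t.
\end{equation}
\end{definition}

\textbf{Financial interpretation.}
If $\phi=\varrho=0$, then $\alpha=\alpha^0$, and \eqref{eq:noise} says that the order flow of the rest of the market contains an uninformed part $\sigma W$. In general, replacing $X^u$ by $X^u+\sigma W$ in the two penalties increases them by $\sigma\E(\kappa W,u)$ plus a constant. So \eqref{eq:noise} describes the problem with signal $\alpha^0$ in which the shock $\sigma W$ hits both the order flow and the inventory, as it does when fills are uncertain.

\begin{theorem}\label{T:noise}
Suppose that the model has noise level $\sigma>0$.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:Q} holds. Hence the problem is well posed and has a unique optimal strategy $\hat u$.
\item[(ii)] If $\E\exp\big(c|\alpha^0|_2^2+c|g^0|_2^2\big)<\infty$ for some $c>0$, then $\hat u$ is the only solution of \eqref{eq:F} in $\LL$.
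\end{enumerate}
\end{theorem}

The proof is in Section \ref{S:noise}.

\begin{remark}
The moment condition holds for bounded signals and, by Fernique's theorem, for Gaussian ones. Thus (ii) covers the noisy model with the power-law kernels, regularized square-root impact and Ornstein--Uhlenbeck signals of \cite[Section 3]{Source}, for all $\gamma,\sigma>0$. By Proposition \ref{P:power}, $\J$ is then not concave, and yet its only critical point is its global maximizer. This also shows that \eqref{eq:Q} is strictly weaker than \eqref{eq:M}.
\end{remark}

We now return to arbitrary signals and filtrations.

\begin{theorem}\label{T:generic}
The set of $(x,w)\in\HH$ for which the problem with data $(X_0+x,g+w)$ is well posed is a dense $G_\delta$ subset of $\HH$.
\end{theorem}

\begin{theorem}\label{T:counter}
Let $h(y)=y$ for $|y|\le1$ and $h(y)=\operatorname{sign}(y)\sqrt{2|y|-1}$ otherwise. Let $\gamma=1$, $\phi=\varrho=0$ and $\alpha=0$, and let $(\F_t)$ be the augmented filtration of a Brownian motion. There exist a horizon $T$, a bounded kernel $G$ and a process $g\in\LL$ with finitely many values such that $\J$ has no maximizer.
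\end{theorem}

These results are proved in Sections \ref{S:short} and \ref{S:counter}.

\begin{remark}[Scope]
Theorems \ref{T:main} and \ref{T:generic} do not assert that \eqref{eq:F} has only one solution. The kernel in Theorem \ref{T:counter} is neither of convolution type nor positive semi-definite. Neither property is required in \cite[Theorem 2.10]{Source}, all of whose hypotheses except countability are satisfied.
\end{remark}

\subsection{Stability under vanishing noise}

\begin{proposition}\label{P:limit}
Suppose that the problem on $\Omega^0$ with signals $(\alpha^0,g^0)$ is well posed, with optimal strategy $\hat u^0$. Let $\hat u^\sigma$ be the optimal strategy for the signals \eqref{eq:noise}. Then $\|\hat u^\sigma-\hat u^0\|\to0$ as $\sigma\downarrow0$.
\end{proposition}

For a well-posed noiseless problem whose signals satisfy the moment condition of Theorem \ref{T:noise}(ii), this singles out the optimal solution of \eqref{eq:F}: it is the limit of the unique solutions of the noisy equations. Propositions \ref{P:power} and \ref{P:limit} are proved in Section \ref{S:short}.

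\section{Proof of Theorem \ref{T:main}}\label{S:main}

Given two nearly optimal strategies, we follow their average up to a stopping time and then continue with one of them. Averaging saves slippage, but it leaves the state displaced. We offset the displacement by a Gaussian shift of the data, and let the shift decide which strategy is continued. By \eqref{eq:Q}, the saving must then be small, so the two strategies must be close.

Below, $C$ denotes a constant that depends only on the data and may change from line to line.

\subsection{Basic estimates}

Integration by parts gives
\[
\frac\phi2|X^u|_2^2+\frac\varrho2(X^u_T)^2=\frac{\kappa_0}2X_0^2+(\kappa X^u,u).
\]
For $z=(x,w)\in\HH$, define
\[
b^{u,z}=h(Z^u+w)+\kappa(X^u+x)-\alpha,\qquad c_z(u)=\frac\gamma2|u|_2^2+(b^{u,z},u),
\]
and put $\CC_z=\E c_z$ and $V(z)=\inf\CC_z$. We omit the index $z$ when it is zero. Maximizing $\J$ is the same as minimizing $\CC$, and
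\[
\mathcal V(z)=-\tfrac12\kappa_0(X_0+x)^2-V(z).
\]
We call $u$ \emph{$\varepsilon$-optimal for $z$} if $\CC_z(u)\le V(z)+\varepsilon$.

Let $\beta=\kappa X_0-\alpha$ and $\xi=1+|g|_2^2+|\beta|_2^2$. The first identity with $X_0=0$ shows that $(\kappa\int_0^\cdot u,u)\ge0$. Also, $|\GG u|_\infty\le\sqrt{C_G}|u|_2$, and $|h(y)|\le\eta|y|+C_\eta$ for every $\eta>0$. Young's inequality therefore gives the pathwise bound
\begin{equation}\label{eq:coercive}
c_z(u)\ge\frac\gamma4|u|_2^2-C(\xi+|z|^2),
\end{equation}
where $C$ does not depend on $(g,\beta)$. Since $c_z(0)=0$, we have $-C(1+|z|^2)\le V(z)\le0$, and every $1$-optimal $u$ for $z$ satisfies $\|u\|\le C(1+|z|)$. As $|z|\le C|z|_4$, condition \eqref{eq:Q} is thus equivalent to
\begin{equation}\label{eq:Qglobal}
V(z)+V(-z)\ge2V(0)-C|z|_4^2\qquad\text{for all }z\in\R\times L^4.
\end{equation}

Define the $\HH$-valued random variable $P(u)=\big((\kappa,u),\,h'(Z^u)u\big)$. Since $h$ and $h'$ are Lipschitz,
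\begin{equation}\label{eq:taylor}
|c_z(u)-c_{z'}(u)|\le C|u|_2|z-z'|,\qquad|c_z(u)-c(u)-P(u)\cdot z|\le C|u|_2|z|_4^2.
\end{equation}

\begin{lemma}\label{L:test}
Let $\mathcal U$ be dense in $\LL$. Suppose that for each $R$ there is $K_R$ such that
\begin{equation}\label{eq:test}
\big|\E[P(u^+)-P(u^-)]\cdot z\big|\le\CC(u^+)+\CC(u^-)-2V(0)+K_R|z|^2
\end{equation}
for all $z\in\HH$ and all $u^\pm\in\mathcal U$ with $\|u^\pm\|\le R$. Then \eqref{eq:Q} holds.
\end{lemma}

\begin{proof}
Let $|z|_4\le1$ and $0<\varepsilon\le1$, and choose $u^\pm\in\mathcal U$ that are $\varepsilon$-optimal for $\pm z$. Their norms are at most $C$. By \eqref{eq:taylor} and \eqref{eq:test},
\begin{align*}
V(z)+V(-z)+2\varepsilon&\ge\CC(u^+)+\CC(u^-)+\E[P(u^+)-P(u^-)]\cdot z-C|z|_4^2\\
&\ge2V(0)-C|z|_4^2.
\end{align*}
Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{A weaker norm that controls the state}

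For $v\in L^2$, put $\Lambda v=((v,1),\GG v)\in\HH$. Fix an orthonormal basis $(e_n)$ of $L^2$ with $e_1$ constant. Let $(\chi_n)$ be independent standard normal variables on an auxiliary space, with expectation $\E'$.

\begin{lemma}\label{L:norm}
There are weights $1\le\lambda_n\uparrow\infty$ such that the norm $|v|_*^2=\sum_n\lambda_n^{-2}(v,e_n)^2$ and the Gaussian vectors $Y_N=\sum_{n\le N}\lambda_n\chi_n\Lambda e_n$ satisfy
\[
|\Lambda v|_4\le C|v|_*,\qquad\sup_N\E'|Y_N|_4^2<\infty.
\]
Moreover, let $\varpi(\eta)$ be the supremum of $|v|_*$ over all $v$ with $|v|_2\le1$ that vanish outside an interval of length at most $\eta$. Then $\varpi(\eta)\to0$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
By Parseval's identity, $r_N(t)=\sum_{n\ge N}(\GG e_n)_t^2$ is bounded by $C_G$ and decreases to zero for each $t$. Choose $N_1<N_2<\cdots$ with $|r_{N_k}|_2\le2^{-k}$, and set $\lambda_n^2=1+\#\{k:N_k\le n\}$. Then
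\[
q:=\sum_n\lambda_n^2(\GG e_n)^2=r_1+\sum_kr_{N_k}\in L^2.
\]
By the Cauchy--Schwarz inequality, $(\GG v)_t^2\le q(t)|v|_*^2$. The second component of $Y_N$ at time $t$ is centered Gaussian, with fourth moment at most $3q(t)^2$. The first components of $\Lambda v$ and $Y_N$ involve only $e_1$. This proves both bounds.

Finally, if $|v|_2\le1$ and $v$ vanishes outside $I$, then $|v|_*^2\le\sum_{n<N}|e_n\one_I|_2^2+\lambda_N^{-2}$. Let the length of $I$ tend to zero, and then let $N\to\infty$.
\end{proof}

\subsection{Nearly optimal strategies stay together}

\begin{lemma}\label{L:switch}
Assume \eqref{eq:Q}. Let $u^\pm$ be $\varepsilon$-optimal for $0$, with $\varepsilon\le1$, and put $d=(u^+-u^-)/2$. Let $\tau\le T$ be a stopping time and $\delta>0$ a constant such that $v=d\one_{[0,\tau]}$ satisfies $|v|_*\le\delta$ a.s. Then
\[
\|v\|^2\le C(\varepsilon+\delta^2).
\]
\end{lemma}

\begin{proof}
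Let $m=(u^++u^-)/2$. For $\vs=\pm1$, write $u^\vs=m+\vs d$ and
\[
\tilde u^\vs=u^\vs-\vs v=m+\vs d\one_{(\tau,T]}.
\]
Fix $z=(x,w)\in\R\times L^4$ and put $\tilde b=b^{\tilde u^\vs,z}$. Path by path,
\[
c_z(\tilde u^\vs)-c(u^\vs)=\frac\gamma2\big(|\tilde u^\vs|_2^2-|u^\vs|_2^2\big)-\vs(\tilde b,v)+(\tilde b-b^{u^\vs},u^\vs)=:\mathbf I+\mathbf{II}+\mathbf{III}.
\]
Since $(d,v)=|v|_2^2$, and since $\tilde b=b^{m,z}$ on $[0,\tau]$,
\[
\mathbf I=-\vs\gamma(m,v)-\frac\gamma2|v|_2^2,\qquad\mathbf{II}\le-\vs(b^m,v)+\frac\gamma4|v|_2^2+C|z|^2.
\]
Let $R_t=\int_t^Tv_s\dd s$, which vanishes after $\tau$. Then
\[
\tilde b-b^{u^\vs}=h(Z^{u^\vs}+w-\vs\GG v)-h(Z^{u^\vs})+\kappa\big(x-\vs(v,1)\big)+\vs\kappa R.
\]
Taylor's formula gives
\[
\mathbf{III}\le P(u^\vs)\cdot(z-\vs\Lambda v)+C|u^\vs|_2|z-\vs\Lambda v|_4^2+\vs(\kappa R,m)+(\kappa R,v).
\]
By Lemma \ref{L:norm}, $|\Lambda v|_4\le C\delta$ and $(\kappa R,v)=\frac12\kappa_0R_0^2-\frac\phi2|R|_2^2\le C\delta^2$. Hence
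\begin{equation}\label{eq:path}
c_z(\tilde u^\vs)\le c(u^\vs)-\frac\gamma4|v|_2^2+\vs\Upsilon+P(u^\vs)\cdot(z-\vs\Lambda v)+C(1+|u^\vs|_2)(|z|_4^2+\delta^2),
\end{equation}
where $\Upsilon=(\kappa R,m)-(\gamma m+b^m,v)$ depends on neither $z$ nor $\vs$. Add \eqref{eq:path} for $(z,\vs)$ and for $(-z,-\vs)$. The terms in $\Upsilon$ cancel, and we obtain
\begin{align*}
c_z(\tilde u^\vs)+c_{-z}(\tilde u^{-\vs})\le{}&c(u^+)+c(u^-)-\frac\gamma2|v|_2^2+\big(P(u^+)-P(u^-)\big)\cdot(\vs z-\Lambda v)\\
&+C(1+|u^+|_2+|u^-|_2)(|z|_4^2+\delta^2).
\end{align*}

Let $D=\E[P(u^+)-P(u^-)\,|\,\F_\tau]$. Choose $\vs=-1$ on $\{D\cdot z\ge0\}$ and $\vs=1$ elsewhere. This sign is $\F_\tau$-measurable, so $\tilde u^{\pm\vs}\in\LL$. The variable $\Lambda v$ is $\F_\tau$-measurable too. Taking expectations and using \eqref{eq:Qglobal}, we find
\begin{equation}\label{eq:switch}
\frac\gamma2\|v\|^2\le2\varepsilon+C(|z|_4^2+\delta^2)+\E|D\cdot\Lambda v|-\E|D\cdot z|.
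\end{equation}
This holds for every deterministic $z\in\R\times L^4$. Insert $z=\delta\sqrt{\pi/2}\,Y_N$ and apply $\E'$. Then $\E'|z|_4^2\le C\delta^2$ and
\[
\E'|D\cdot z|=\delta\Big(\sum_{n\le N}\lambda_n^2(D\cdot\Lambda e_n)^2\Big)^{1/2}.
\]
As $N\to\infty$, this increases to a limit that is at least $|D\cdot\Lambda v|$, by the Cauchy--Schwarz inequality and $|v|_*\le\delta$. Monotone convergence in \eqref{eq:switch} finishes the proof.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{T:main}]
Assume \eqref{eq:Q}. Fix $N\ge2$ and put $\delta_j=2^{-j}/N$ for $0\le j\le N$. Let $u^\pm$ be $\delta_N^2$-optimal for $0$, and let $d=(u^+-u^-)/2$. The process $t\mapsto|d\one_{[0,t]}|_*$ is adapted and continuous. Let $\tau_j$ be the first time it reaches $\delta_j$, or $T$ if it never does. Lemma \ref{L:switch} gives
\begin{equation}\label{eq:scales}
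\E|d\one_{[0,\tau_j]}|_2^2\le C\delta_j^2,\qquad0\le j\le N.
\end{equation}
On $\{\tau_0<T\}$, the triangle inequality shows that, for $j<N$,
\[
\delta_j/2\le|d\one_{(\tau_{j+1},\tau_j]}|_*\le\varpi(\tau_j-\tau_{j+1})\,|d\one_{[0,\tau_j]}|_2.
\]
At least $N/2$ of the lengths $\tau_j-\tau_{j+1}$ are at most $2T/N$. By \eqref{eq:scales},
\[
\frac{N}{8\varpi(2T/N)^2}\,\PP(\tau_0<T)\le\sum_{j<N}\delta_j^{-2}\,\E|d\one_{[0,\tau_j]}|_2^2\le CN.
\]
Consequently,
\[
\E|d|_2\le\E|d\one_{[0,\tau_0]}|_2+\|d\|\,\PP(\tau_0<T)^{1/2}\le C\big(N^{-1}+\varpi(2T/N)\big).
\]
The right-hand side tends to zero as $N\to\infty$. So all minimizing sequences $(u^n)$ converge in $L^1(\Omega;L^2)$ to one progressively measurable limit $\hat u$.

Every subsequence has a further subsequence along which $|u^n-\hat u|_2\to0$ a.s.\ and $\|u^n\|\to a<\infty$. By Fatou's lemma, $\|\hat u\|\le a$. The functional $c$ is pathwise continuous on $L^2$, so Fatou's lemma and \eqref{eq:coercive} also give
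\[
\CC(\hat u)-\frac\gamma4\|\hat u\|^2\le V(0)-\frac\gamma4a^2.
\]
Hence $\CC(\hat u)=V(0)$ and $\|\hat u\|=a$. Almost sure convergence together with convergence of the norms implies convergence in $\LL$. The problem is therefore well posed.

Now assume \eqref{eq:M}. Strong convexity of $\CC$ gives
\[
\CC(u^+)+\CC(u^-)-2V(0)\ge\frac\gamma4\|u^+-u^-\|^2.
\]
Since $h'$ is bounded and Lipschitz and $\GG:L^2\to L^\infty$ is bounded,
\[
\E|P(u^+)-P(u^-)|\le C(1+\|u^-\|)\|u^+-u^-\|.
\]
Young's inequality yields \eqref{eq:test} with $\mathcal U=\LL$, so \eqref{eq:Q} holds.
\end{proof}

\section{Proof of Theorem \ref{T:noise}}\label{S:noise}

Under \eqref{eq:noise}, trading amounts to adding a drift to $W$, and the cost is convex in the law of the shifted path. This gives \eqref{eq:Q}. For (ii), we construct a feedback rule from $\hat u$ and show that every solution of \eqref{eq:F} follows it. Constants in this section may depend on $\sigma$.

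\subsection{Trading as a shift of the noise}

For $u\in\LL$, and for progressively measurable $a$ with $|a|_2<\infty$ a.s., define
\[
\Sh_u(\omega^0,W)=\Big(\omega^0,W+\frac1\sigma\int_0^\cdot u_s\dd s\Big),\qquad
\Ex_t(a)=\exp\Big(\frac1\sigma\int_t^Ta_s\dd W_s-\frac1{2\sigma^2}\int_t^Ta_s^2\dd s\Big).
\]
Let $\mathcal G_t=\F_t\vee\F^0_T$. In this filtration, $W$ is a Brownian motion with the martingale representation property.

\begin{lemma}\label{L:shift}
Let $u\in\LL$. The law of $\Sh_u$ is absolutely continuous with respect to $\PP$, and
\begin{equation}\label{eq:compose}
\Big(\sigma\int_t^Ta_s\dd W_s\Big)\circ\Sh_u=\int_t^T(a_s\circ\Sh_u)(\sigma\dd W_s+u_s\dd s).
\end{equation}
For every random variable $f\ge0$,
\begin{equation}\label{eq:girsanov}
\E_t[\Ex_t(-u)\,f\circ\Sh_u]\le(\E_tf)\circ\Sh_u,
\end{equation}
with equality if $u$ vanishes after $t$.
\end{lemma}

\begin{proof}
Suppose first that $|u|_2$ is bounded. By Girsanov's theorem in $(\mathcal G_t)$, the map $\Sh_u$ sends $\Ex_0(-u)\PP$ to $\PP$. Let $f=f_1f_2f_3$ with bounded factors that depend respectively on $\omega^0$, on $W$ up to $t$, and on the increments of $W$ after $t$. Girsanov's theorem also gives $\E[\Ex_t(-u)f_3\circ\Sh_u\,|\,\mathcal G_t]=\E f_3$. So both sides of \eqref{eq:girsanov} equal $(\E_tf_1)(f_2\circ\Sh_u)\E f_3$. Equality extends to all $f\ge0$ by a monotone class argument.

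In general, let $u^n$ be $u$ set to zero once $\int_0^\cdot u^2$ reaches $n$. Then $u^n=u$ on $A_n=\{|u|_2^2<n\}$, and $\PP(A_n)\uparrow1$. This gives absolute continuity, and \eqref{eq:girsanov} follows by monotone convergence. If $u$ vanishes after $t$, then $A_n\in\F_t$, so equality is preserved. Finally, \eqref{eq:compose} is clear for step integrands. It extends by convergence in probability, which absolute continuity preserves.
\end{proof}

Write $b=h(g)+\beta$. By \eqref{eq:noise} and \eqref{eq:compose},
\begin{equation}\label{eq:state}
g\circ\Sh_u=Z^u,\qquad\beta\circ\Sh_u=\kappa X^u-\alpha,\qquad b\circ\Sh_u=b^u.
\end{equation}

\subsection{The value function satisfies (Q)}

\begin{proof}[Proof of Theorem \ref{T:noise}(i)]
Let $\mathcal U$ be the set of finite sums $\sum_iU_i\one_{(t_i,t_{i+1}]}$, where $U_i$ is bounded and $\F^0_{t_i}\otimes\mathcal B_{t_i}$-measurable. It is dense in $\LL$. For bounded progressively measurable $\theta$, put $L=\Ex_0(\theta)$ and
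\[
\mathcal K(\theta):=\E\Big[L\Big(\frac\gamma2|\theta|_2^2+(b,\theta)\Big)\Big]=\gamma\sigma^2\E[L\log L]+\sigma\E\Big[L\int_0^Tb_t\dd W_t\Big].
\]
The second equality follows from Girsanov's theorem and $\E[L|b|_2]<\infty$.

For $u\in\mathcal U$, the map $\Sh_u$ can be inverted one interval at a time. Its inverse is $\Sh_{-\theta}$, where $\theta\in\mathcal U$ and $\theta\circ\Sh_u=u$. By symmetry, every $\theta\in\mathcal U$ arises in this way. The law of $\Sh_u$ is then $\Ex_0(\theta)\PP$, so $\CC(u)=\mathcal K(\theta)$ by \eqref{eq:state}. Any bounded $\theta$ is the $\LL$-limit of a uniformly bounded sequence in $\mathcal U$, and the corresponding densities converge in $L^2(\PP)$. Hence
\begin{equation}\label{eq:weak}
\mathcal K(\theta)\ge V(0)\qquad\text{for every bounded }\theta.
\end{equation}

Take $u^\pm\in\mathcal U$, with associated $\theta^\pm$ and $L^\pm$, and write $L^\pm=\bar L(1\pm r)$ with $\bar L=(L^++L^-)/2$. We have $\bar L=\Ex_0(\bar\theta)$ for the bounded process
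\[
\bar\theta_t=\frac{\theta^+_t\,\E_tL^++\theta^-_t\,\E_tL^-}{\E_tL^++\E_tL^-}.
\]
Since $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$, the bound \eqref{eq:weak} gives
\[
\CC(u^+)+\CC(u^-)-2V(0)\ge\mathcal K(\theta^+)+\mathcal K(\theta^-)-2\mathcal K(\bar\theta)\ge\gamma\sigma^2\E[\bar Lr^2].
\]
For $z=(x,w)$, let $\Xi=\sigma\int_0^T(h'(g_t)w_t+\kappa_tx)\dd W_t$. By \eqref{eq:compose},
\[
\E[L^\pm\Xi]=\E[P(u^\pm)]\cdot z,\qquad\E[L^\pm\Xi^2]\le C(1+\|u^\pm\|^2)|z|^2.
\]
Therefore
\[
\big|\E[P(u^+)-P(u^-)]\cdot z\big|=2\big|\E[\bar Lr\Xi]\big|\le\gamma\sigma^2\E[\bar Lr^2]+\frac{\E[\bar L\Xi^2]}{\gamma\sigma^2}.
\]
This proves \eqref{eq:test}. Lemma \ref{L:test} and Theorem \ref{T:main} now apply.
\end{proof}

\subsection{A feedback rule}

Put $\Gamma_t^2=1+\int_t^TG(s,t)^2\dd s$, so that $\int_0^T\Gamma_t^2\dd t\le T(1+C_G)$. Statements about a time $t$ are understood to hold a.s.\ for a.e.\ $t$. Define
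\[
M_t=\E_t\xi,\qquad\Xi_t=\sigma\int_t^T\big(G(s,t)h'(g_s)+\kappa_s\big)\dd W_s.
\]
By \eqref{eq:compose} and \eqref{eq:state}, the Fredholm equation \eqref{eq:F} reads
\begin{equation}\label{eq:Fshift}
\gamma u_t=-b_t\circ\Sh_u-\E_t[\Xi_t\circ\Sh_u].
\end{equation}
For every $u\in\LL$, we have
\begin{gather}
\E_t[\Xi_t^2\circ\Sh_u]\le C\Gamma_t^2\Big(1+\E_t\int_t^Tu_s^2\dd s\Big),\label{eq:Xi}\\
M_t\circ\Sh_u=\E_t[\xi\circ\Sh_{u\one_{[0,t]}}]\le C\Big(M_t+\int_0^tu_s^2\dd s\Big).\label{eq:Mshift}
\end{gather}
The equality in \eqref{eq:Mshift} is the equality case of \eqref{eq:girsanov}.

\begin{lemma}\label{L:feedback}
Let $\QQ$ be the law of $\Sh_{\hat u}$. There is $\theta\in\LL$ with $\QQ=\Ex_0(\theta)\PP$ such that
\begin{gather}
|\theta_t|\le CB_t,\quad\text{where }B_t=|b_t|+\Gamma_t\sqrt{M_t},\label{eq:B}\\
\gamma\theta_t=-b_t-\E^\QQ_t\Xi_t,\qquad\E^\QQ_t\Xi_t^2\le C\Gamma_t^2M_t,\label{eq:theta}\\
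\E^\QQ\Big[\frac\gamma2|\theta|_2^2+(b,\theta)\Big]\le V(0).\label{eq:thetacost}
\end{gather}
\end{lemma}

\begin{proof}
Write $\Sh=\Sh_{\hat u}$. Ceasing to trade at time $t$ on an event of $\F_t$ cannot lower the cost of $\hat u$. Hence
\[
\E_t\int_t^T\Big(\frac\gamma2\hat u_s^2+b^{\hat u}_s\hat u_s\Big)\dd s\le0.
\]
The integral is the pathwise cost of $\hat u\one_{(t,T]}$ for the data $(g,\beta)\circ\Sh_{\hat u\one_{[0,t]}}$. So \eqref{eq:coercive} and \eqref{eq:Mshift} give $\E_t\int_t^T\hat u_s^2\dd s\le CM_t\circ\Sh$. Since $M\ge1$, it follows from \eqref{eq:Xi} and \eqref{eq:Fshift} that
\begin{equation}\label{eq:apriori}
\E_t[\Xi_t^2\circ\Sh]\le C\Gamma_t^2\,M_t\circ\Sh,\qquad|\hat u_t|\le CB_t\circ\Sh.
\end{equation}

On the progressive $\sigma$-field, let $\theta$ be the density of $A\mapsto\E\int_0^T\one_A(t,\Sh)\hat u_t\dd t$ with respect to $\mathrm dt\otimes\QQ$. Then
\[
\theta_t\circ\Sh=\E[\hat u_t\,|\,\Sh^{-1}\F_t].
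\]
By \eqref{eq:apriori}, we may choose $\theta$ so that \eqref{eq:B} holds everywhere. Since $B\in\LL$, also $\theta\in\LL$. Conditional Jensen's inequality gives \eqref{eq:thetacost}. Conditioning \eqref{eq:Fshift} and \eqref{eq:apriori} on $\Sh^{-1}\F_t$ gives \eqref{eq:theta} under $\QQ$.

It remains to identify the density of $\QQ$. If $f$ is bounded and $\F^0_T$-measurable, then $\E_tf$ is measurable for $\F^0_t\subset\Sh^{-1}\F_t$. Therefore $\theta_t\circ\Sh=\E[\hat u_t\,|\,\Sh^{-1}\mathcal G_t]$ as well. Since
\[
\Big(\sigma W-\int_0^\cdot\theta_s\dd s\Big)\circ\Sh=\sigma W+\int_0^\cdot(\hat u_s-\theta_s\circ\Sh)\dd s,
\]
the process $\sigma W-\int_0^\cdot\theta_s\dd s$ is a $\QQ$-martingale in $(\mathcal G_t)$.

We know that $\QQ\ll\PP$ and that the two measures agree on $\mathcal G_0$. The density process along $(\mathcal G_t)$ thus has the form $L=1+\int_0^\cdot\psi\dd W$. Girsanov's theorem gives $\psi_t=L_t\theta_t/\sigma$ on $\{L_t>0\}$, and both sides vanish on $\{L_t=0\}$. As $|\theta|_2<\infty$ $\PP$-a.s., we conclude that $L_T=\Ex_0(\theta)>0$. In particular, \eqref{eq:theta} also holds under $\PP$.
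\end{proof}

\subsection{Every solution follows the feedback rule}

Let $u\in\LL$ be any solution of \eqref{eq:F}, and define
\[
\Delta=u-\theta\circ\Sh_u,\qquad U_t=\E_t\int_t^T\Delta_s^2\dd s,\qquad N=\xi+|u|_2^2,\qquad N_t=\E_tN.
\]
By \eqref{eq:state}, \eqref{eq:Mshift} and \eqref{eq:B},
\begin{equation}\label{eq:growth}
\theta_t^2\circ\Sh_u\le C\Big(B_t^2+\Gamma_t^2\int_0^tu_s^2\dd s\Big),
\end{equation}
so $\Delta\in\LL$. Formula \eqref{eq:compose} gives $\Ex_t(-u)\,(\Ex_t(\theta)\circ\Sh_u)=\Ex_t(-\Delta)$. Applying \eqref{eq:girsanov} to $\Ex_t(\theta)f$, we get
\begin{equation}\label{eq:compare}
\E_t[\Ex_t(-\Delta)\,f\circ\Sh_u]\le(\E_t^\QQ f)\circ\Sh_u,\qquad f\ge0.
\end{equation}

\begin{lemma}\label{L:entropy}
We have $\Delta_t^2\le C\Gamma_t^2N_t\min(1,U_t)$.
\end{lemma}

\begin{proof}
By \eqref{eq:Fshift} and \eqref{eq:theta},
\[
\gamma\Delta_t=(\E^\QQ_t\Xi_t)\circ\Sh_u-\E_t[\Xi_t\circ\Sh_u].
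\]
The two corresponding second moments are at most $C\Gamma_t^2N_t$, by \eqref{eq:Xi}, \eqref{eq:Mshift} and \eqref{eq:theta}. Hence $\Delta_t^2\le C\Gamma_t^2N_t$.

For rational $y$, let $f=\sqrt{1+y^2\Xi_t^2}+y\Xi_t$. Then $0<f^{\pm1}\le1\pm y\Xi_t+y^2\Xi_t^2/2$. With $\rho=\Ex_t(-\Delta)$, we have
\[
2+\log\rho\le2\sqrt\rho\le\rho\,f\circ\Sh_u+f^{-1}\circ\Sh_u.
\]
Apply $\E_t$, and use \eqref{eq:compare} and $\E_t\log\rho=-U_t/(2\sigma^2)$. This gives
\[
0\le\frac{U_t}{2\sigma^2}+y\gamma\Delta_t+Cy^2\Gamma_t^2N_t.
\]
The discriminant of this polynomial in $y$ is nonpositive, so $\Delta_t^2\le C\Gamma_t^2N_tU_t$.
\end{proof}

\begin{lemma}\label{L:zero}
Under the moment condition of Theorem \ref{T:noise}(ii), $\Delta=0$.
\end{lemma}

\begin{proof}
By the hypothesis and Fernique's theorem, $\xi$ has a finite exponential moment of some positive order. So does $\xi+|B|_2^2\le C(\xi+\int_0^T\Gamma_t^2M_t\dd t)$, by Jensen's inequality.

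Suppose that $\Delta=0$ a.e.\ on $[t_1,T]$, as is trivially true for $t_1=T$. Let $t_0<t_1$ and $\eta=\int_{t_0}^{t_1}\Gamma_t^2\dd t$. We show that $\Delta=0$ on $[t_0,t_1]$ whenever $\eta$ is below a threshold that depends only on the data. Finitely many such steps prove the lemma.

We first find an exponential moment for $N$. Define
\[
\xi'=\xi+|B|_2^2+\int_0^{t_0}u_s^2\dd s,\qquad\Pi f=\frac1\eta\int_{t_0}^{t_1}\Gamma_t^2\,\E_tf\dd t.
\]
Use $u=\theta\circ\Sh_u+\Delta$, the bound \eqref{eq:growth} and Gronwall's lemma on $[t_0,T]$, and then Lemma \ref{L:entropy}. This gives
\[
N\le C_1\Big(\xi'+\int_{t_0}^{t_1}\Delta_t^2\dd t\Big)\le C_1\xi'+C\eta\,\Pi N.
\]
Take $\eta$ so small that $C\eta\le1/2$. Since $\Pi$ is a positive contraction on $L^1(\PP)$, iteration yields $N\le C_1\sum_{k\ge0}2^{-k}\Pi^k\xi'$. Let $A=\{\int_0^{t_0}u_s^2\dd s\le n\}\in\F_{t_0}$. By Jensen's inequality, for $t\ge t_0$,
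\[
\E[\one_Ae^{cN_t}]\le\E[\one_Ae^{cN}]\le\E[\one_Ae^{2C_1c\xi'}]<\infty,
\]
where $c>0$ can be chosen independently of $n$, $t_0$ and $t_1$. Thus $\E[\one_AN_t\one_{\{N_t>R\}}]\le K_ne^{-cR/2}$ for all $R>0$, with a finite constant $K_n$.

Put $y(t)=\E[\one_AU_t]$. Since $N_t\min(1,U_t)\le RU_t+N_t\one_{\{N_t>R\}}$, Lemma \ref{L:entropy} gives
\[
y(t)\le C\int_t^{t_1}\Gamma_s^2\big(Ry(s)+K_ne^{-cR/2}\big)\dd s,\qquad t_0\le t\le t_1.
\]
By Gronwall's lemma, $y(t_0)\le C\eta K_ne^{(C\eta-c/2)R}$. If also $C\eta<c/2$, letting $R\to\infty$ gives $y(t_0)=0$. Finally, let $n\to\infty$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{T:noise}(ii)]
Let $u\in\LL$ solve \eqref{eq:F}. By Lemma \ref{L:zero}, $u=\theta\circ\Sh_u$. The shift leaves $\F_0$-measurable variables unchanged, and $\QQ=\PP$ on $\F_0$. So \eqref{eq:compare} at $t=0$ gives $\E[f\circ\Sh_u]\le\E^\QQ f$ for all $f\ge0$. Both sides are integrals against probability measures, so $\Sh_u$ has law $\QQ$. By \eqref{eq:state} and \eqref{eq:thetacost},
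\[
\CC(u)=\E^\QQ\Big[\frac\gamma2|\theta|_2^2+(b,\theta)\Big]\le V(0).
\]
Thus $u$ is optimal, and $u=\hat u$ by part (i).
\end{proof}

\section{Proofs of Theorem \ref{T:generic} and Propositions \ref{P:power} and \ref{P:limit}}\label{S:short}

\begin{proof}[Proof of Theorem \ref{T:generic}]
By \eqref{eq:coercive} and \eqref{eq:taylor}, $V$ is locally Lipschitz on $\HH$. The density theorem for proximal subgradients \cite[Chapter 1, Theorem 3.1]{CLSW} applies to every continuous real function on a Hilbert space. It states that each $z_0$ in a dense set admits $p\in\HH$ and $K\ge0$ with
\[
V(z_0+z)\ge V(z_0)+p\cdot z-K|z|^2\qquad\text{for small }z.
\]
Adding this for $z$ and $-z$ gives \eqref{eq:Q} for the data shifted by $z_0$. By Theorem \ref{T:main}, the well-posed shifts are dense.

Let $\mathcal O_k$ be the set of $z$ such that, for some $\varepsilon\in(0,1]$, the $\varepsilon$-optimal strategies for $z$ form a set of diameter less than $1/k$. If $z'$ is close to $z$, every $\varepsilon/2$-optimal strategy for $z'$ is $\varepsilon$-optimal for $z$, again by \eqref{eq:coercive} and \eqref{eq:taylor}. So $\mathcal O_k$ is open. Since $\LL$ is complete, the set of well-posed shifts is $\bigcap_k\mathcal O_k$.
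\end{proof}

\begin{proof}[Proof of Proposition \ref{P:power}]
Let $\psi\ge0$ be smooth and nonzero, with compact support in $(0,T/2)$. By Abel's inversion formula, the bounded function
\[
u_t=\frac{\sin\pi\nu}\pi\int_0^t(t-s)^{-\nu}\psi'(s)\dd s
\]
satisfies $\GG u=\psi$. Integration by parts shows that $u<0$ on $[T/2,T]$. Let $v=\one_{[T/2,T]}$. Since $\GG u$ vanishes after $T/2$, for each $a\in\R$ the function $y\mapsto\CC(au+yv)$ differs by an affine function from
\[
\CC(yv)+a\Phi(y),\qquad\text{where }\Phi(y)=\E\int_{T/2}^Th\big(g_t+y(\GG v)_t\big)u_t\dd t.
\]
If $\CC$ were convex, dividing by $|a|$ and letting $a\to\pm\infty$ would show that $\Phi$ is affine. This is impossible, because $\Phi$ is strictly decreasing and $\Phi(y)=o(|y|)$ at infinity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:limit}]
Let $\CC^\sigma$ be the cost for the signals \eqref{eq:noise}, and put $V^0=\CC^0(\hat u^0)$. By well-posedness and \eqref{eq:coercive}, each $\eta>0$ admits $C_\eta$ such that
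\[
\|u-\hat u^0\|^2\le\eta+C_\eta\big(\CC^0(u)-V^0\big)
\]
for all strategies on $\Omega^0$. Freezing the path of $W$ and integrating over it extends this bound to strategies on the product space. For $\sigma\le1$, we have $|\CC^\sigma(u)-\CC^0(u)|\le C\sigma\|u\|$, and $\|\hat u^\sigma\|\le C$ by \eqref{eq:coercive}. Hence $\CC^0(\hat u^\sigma)\le V^0+C\sigma$. Let $\sigma\downarrow0$ and then $\eta\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{T:counter}}\label{S:counter}

We build a model in which an optimal strategy would have to steer a planar state away from the origin along a randomly rotating line. The line is observed, but it has turned infinitely often near time zero, and no adapted rule can orient it consistently. Notation introduced in this section is local to it.

Let $\lambda=2+\sqrt3$ and $r=\sqrt3-\sqrt2$, so that $\lambda+\lambda^{-1}=4$ and $r+r^{-1}=2\sqrt3$. For integers $n\le0$, put $t_n=3\sum_{m\le n}r^{-2m}$. Split $(t_{n-1},t_n]$ into consecutive intervals $I_{n,0},I_{n,1},I_{n,2}$ of length $r^{-2n}$. The horizon is $T=t_0+12$.

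\subsection{A randomly rotating line}

Let $F=\mathbb Z_{12}\times\{-1,1\}$ and $F_n=\{(k,\vs)\in F:k\equiv n\bmod2\}$. We call the map $(k,\vs)\mapsto(k+6,\vs)$ the \emph{flip}, and its orbits \emph{classes}. Each $F_n$ consists of six classes.

Define a random map $f$ on $F$ by $f(k,\vs)=(k+\vs',\vs')$, where the sign $\vs'$ has mean $\vs/\lambda^2$. This sign is drawn once for each class, independently for different classes, so $f$ commutes with the flip. The associated Markov chains on $F$ and on the set of classes are irreducible with period two.

For each $n\le0$, generate a copy $f_n$ of $f$ from the Brownian increment over $I_{n,0}$. We couple from the past, as in \cite{PW}. Two classes of the same parity move independently until they meet, and they meet a.s. Hence, a.s., for all sufficiently negative $m$ the map $f_n\circ\cdots\circ f_{m+1}$ sends $F_m$ into a single class $O_n$, which does not depend on $m$. This class is known at the end of $I_{n,0}$, and $O_n=f_n(O_{n-1})$.

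Let $\ee_k=(\cos\frac{k\pi}6,\sin\frac{k\pi}6)$. Let $\Sigma(k,\vs)$ be the symmetric map of $\R^2$ whose matrix in the basis $(\ee_{k-\vs},\ee_{k-\vs+3})$ is the first of
\begin{equation}\label{eq:matrices}
\begin{pmatrix}\frac{\sqrt3\lambda}2&\frac{\vs\lambda}2\\[2pt]\frac{\vs\lambda}2&\frac{4+\lambda}{2\sqrt3}\end{pmatrix},
\qquad
\begin{pmatrix}\frac{\sqrt3}{2\lambda}&-\frac\vs{2\lambda}\\[2pt]-\frac\vs{2\lambda}&\frac{4+\lambda^{-1}}{2\sqrt3}\end{pmatrix}.
\end{equation}
It is positive definite, depends only on the class of $(k,\vs)$, and satisfies
\begin{equation}\label{eq:Sigma}
\Sigma(k,\vs)\ee_{k-\vs}=\lambda\ee_k,\qquad\det\Sigma(k,\vs)=\lambda.
\end{equation}
By symmetry and \eqref{eq:Sigma}, the second matrix in \eqref{eq:matrices} represents $\Sigma(k,\vs)^{-1}$ in the basis $(\ee_k,\ee_{k+3})$. In that basis, $\E[\Sigma(f(k,\vs))]$ is the first matrix with $\vs$ replaced by $\vs/\lambda^2$. These two add up to $2\sqrt3\,\mathrm{Id}$. Writing $\Sigma_n=\Sigma(O_n)$, we obtain
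\begin{equation}\label{eq:riccati}
\Sigma_{n-1}^{-1}+\E_{t_{n-1}}\Sigma_n=(r+r^{-1})\,\mathrm{Id}.
\end{equation}

For a class $o$, let $\mathbf d(o)=\ee_k$, where $(k,\vs)$ is a fixed member of $o$, and put $P(o)=\mathrm{Id}-r\Sigma(o)^{-1}$. This matrix is positive definite, since $\Sigma(o)^{-1}$ has trace $2\sqrt3-2<r^{-1}$. The number
\[
p=\mathbf d(o)\cdot P(o)\mathbf d(o)=1-\frac{\sqrt3\,r}{2\lambda}
\]
does not depend on $o$.

\subsection{The kernel and the signal}

For each of the six classes $o\subset F_0$, choose an orthonormal basis $(v_1,v_2)$ that makes equal angles with $P(o)^{1/2}\mathbf d(o)$. Set $\ell_{o,i}=\sqrt2P(o)^{1/2}v_i$. Then
\begin{equation}\label{eq:ell}
\sum_{i=1}^2(\ell_{o,i}\cdot x)^2=2\,x\cdot P(o)x,\qquad|\ell_{o,i}\cdot\mathbf d(o)|=\sqrt p.
\end{equation}
Split $(t_0,T]$ into $24$ intervals $J_{o,i,\pm}$ of length $1/2$. For $t\in J_{o,i,\pm}$, put
\[
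g_t=\pm R\,\one_{\{O_0\ne o\}},\qquad G(t,s)=(\ell_{o,i})_j\quad\text{for }s\in\bigcup_{n\le0}I_{n,j},\ j=1,2.
\]
Everywhere else, $g$ and $G$ vanish. We now choose the constant $R>1$.

The function $H=h^2/2$ is even and $1$-Lipschitz, and $H(y)=|y|-\frac12$ for $|y|\ge1$. Define
\[
\psi(y)=\frac{y^2}4-H(y)+\frac12,\qquad\chi_R(y)=\frac{H(R+y)+H(R-y)}2-R+\frac12,
\]
\[
\Psi_o(x)=\sum_i\psi(\ell_{o,i}\cdot x)-\sum_{o'\ne o}\sum_i\chi_R(\ell_{o',i}\cdot x).
\]
We have $\psi(y)=(|y|/2-1)^2$ for $|y|\ge1$, and $\psi>0$ on $[-1,1]$. Also $|\chi_R(y)|\le|y|$, and $\chi_R(y)=0$ for $|y|\le R-1$. By \eqref{eq:ell}, the first sum in $\Psi_o$ grows quadratically, so $\Psi_o\ge0$ outside a ball that does not depend on $R$. Choose $R$ so large that all the terms $\chi_R(\ell_{o',i}\cdot x)$ vanish on this ball and for $|x|\le\mu:=2/\sqrt p$. Then, for each $o$,
\begin{equation}\label{eq:Psi}
\Psi_o\ge0,\qquad\Psi_o(\pm\mu\mathbf d(o))=0,\qquad\Psi_o(0)=1.
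\end{equation}

\subsection{The optimal value}

For $u\in\LL$ and $n\le0$, define the $\F_{t_n}$-measurable vector
\[
x_n=r^n\sum_{m\le n}\Big(\int_{I_{m,1}}u_s\dd s,\int_{I_{m,2}}u_s\dd s\Big).
\]
By the Cauchy--Schwarz inequality,
\[
|x_n-rx_{n-1}|^2\le\int_{t_{n-1}}^{t_n}u_s^2\dd s,\qquad|x_n|^2\le\frac1{1-r^2}\int_0^{t_n}u_s^2\dd s.
\]
In particular, $x_n\to0$ a.s.\ and in $L^2(\PP)$ as $n\to-\infty$. Put
\[
q_n=r\,(x_n-\Sigma_nx_{n-1})\cdot\Sigma_n^{-1}(x_n-\Sigma_nx_{n-1})\ge0.
\]
Expanding the squares gives
\[
|x_n-rx_{n-1}|^2=q_n+x_n\cdot P(O_n)x_n-x_{n-1}\cdot(r\Sigma_n-r^2\mathrm{Id})x_{n-1}.
\]
By \eqref{eq:riccati}, $\E_{t_{n-1}}[r\Sigma_n-r^2\mathrm{Id}]=P(O_{n-1})$. The expectations therefore telescope:
\begin{equation}\label{eq:telescope}
\E\sum_{n\le0}|x_n-rx_{n-1}|^2=\E\sum_{n\le0}q_n+\E[x_0\cdot P(O_0)x_0].
\end{equation}

On $[0,t_0]$ we have $Z^u=0$. On $J_{o,i,\pm}$ we have $Z^u=g+\ell_{o,i}\cdot x_0$ and $\frac12u^2+h(Z^u)u\ge-H(Z^u)$. Combining this with \eqref{eq:ell} and \eqref{eq:telescope}, we get
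\begin{equation}\label{eq:lower}
\CC(u)\ge4-10R+\E\Big[\frac12\sum_{n\le0}q_n+\Psi_{O_0}(x_0)\Big].
\end{equation}
Equality holds if $u$ vanishes on each $I_{n,0}$, is constant in time on each $I_{n,1}$ and $I_{n,2}$, and equals $-h(Z^u)$ after $t_0$.

For $m\le0$, take the strategy of this form for which
\[
x_n=0\ \ (n<m),\qquad x_m=\mu\lambda^m\mathbf d(O_m),\qquad x_n=\Sigma_nx_{n-1}\ \ (n>m).
\]
It is adapted, because $O_n$ is known before $I_{n,1}$ begins. By \eqref{eq:Sigma}, $x_0=\pm\mu\mathbf d(O_0)$. The only nonzero $q_n$ is $q_m\le C\lambda^{2m}$. Letting $m\to-\infty$ and using \eqref{eq:Psi}, we find
\[
\inf\CC=4-10R.
\]

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem \ref{T:counter}]
Suppose that $u$ attains the infimum. By \eqref{eq:Psi} and \eqref{eq:lower}, a.s.\ $x_0\ne0$ and $x_n=\Sigma_nx_{n-1}$ for all $n\le0$. By \eqref{eq:Sigma}, $|\det(x_n,\mathbf d(O_n))|$ does not depend on $n$. It tends to zero as $n\to-\infty$, so it vanishes.

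Hence $x_n/|x_n|=\ee_{k_n}$ for exactly one member $K_n=(k_n,\vs_n)$ of the class $O_n$. The variable $K_n\in F_n$ is $\F_{t_n}$-measurable, and \eqref{eq:Sigma} shows that $K_n=f_n(K_{n-1})$. Thus $(K_n)_{n\le0}$ is a Markov chain with an infinite past. Its two-step transition matrix is irreducible and aperiodic on $F_n$, so the law of $K_n$ is the unique invariant law of that matrix on $F_n$. By uniqueness, this law is invariant under the flip.

Let $\mathcal H_n$ be generated by the Brownian increments after $t_n$. The map $f_0\circ\cdots\circ f_{n+1}$ is $\mathcal H_n$-measurable and commutes with the flip, while $K_n$ is independent of $\mathcal H_n$. So the conditional law of $K_0$ given $\mathcal H_n$ is invariant under the flip. Since $\ee_{k+6}=-\ee_k$,
\[
\E[\ee_{k_0}\,|\,\mathcal H_n]=0\qquad\text{for all }n<0.
\]
As $n\to-\infty$, the $\sigma$-fields $\mathcal H_n$ increase to $\F_T$ up to null sets. Martingale convergence gives $\ee_{k_0}=0$, which is impossible for a unit vector.
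\end{proof}

\begin{thebibliography}{99}

\bibitem{Source} E. Abi Jaber, A. Bondi, N. De Carvalho, E. Neuman and S. Tuschmann. Fredholm approach to nonlinear propagator models. arXiv:2503.04323, version of March 2025.

\bibitem{AN} E. Abi Jaber and E. Neuman. Optimal liquidation with signals: the general propagator case. arXiv:2211.00447, 2022.

\bibitem{AFS} A. Alfonsi, A. Fruth and A. Schied. Optimal execution strategies in limit order books with general shape functions. \emph{Quant. Finance} 10, 2010.

\bibitem{BBDG} J.-P. Bouchaud, J. Bonart, J. Donier and M. Gould. \emph{Trades, Quotes and Prices}. Cambridge University Press, 2018.

\bibitem{BD} M. Bou\'e and P. Dupuis. A variational representation for certain functionals of Brownian motion. \emph{Ann. Probab.} 26, 1998.

\bibitem{CS} P. Cannarsa and C. Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

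\bibitem{CaSo} P. Cardaliaguet and P. E. Souganidis. On first order mean field game systems with a common noise. arXiv:2009.12134, 2020.

\bibitem{CL} R. Carmona and L. Leal. Optimal execution with quadratic variation inventories. arXiv:2104.14615, 2021.

\bibitem{CGW} X. Cheng, M. Di Giacinto and T.-H. Wang. Optimal execution with uncertain order fills in Almgren--Chriss framework. \emph{Quant. Finance} 17, 2017.

\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski. \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{DOS} N. De Carvalho, Y. Ouazzani Chahdi and G. Szymanski. Trading with market resistance and concave price impact. arXiv:2601.03215, 2026.

\bibitem{De} F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. \emph{Stochastic Process. Appl.} 99, 2002.

\bibitem{EL} I. Ekeland and G. Lebourg. Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces. \emph{Trans. Amer. Math. Soc.} 224, 1976.

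\bibitem{Fo} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.

\bibitem{HMMW} N. Hey, I. Mastromatteo, J. Muhle-Karbe and K. Webster. Trading with concave price impact and impact decay: theory and evidence. \emph{Oper. Res.}, 2025.

\bibitem{La} D. Lacker. On a strong form of propagation of chaos for McKean--Vlasov equations. \emph{Electron. Commun. Probab.} 23, 2018.

\bibitem{Lee} M. Lee. Price manipulation in nonlinear transient impact models: rigidity before memory and complete positivity after memory. arXiv:2609.02447, 2026.

\bibitem{MPY} J. Ma, P. Protter and J. Yong. Solving forward-backward stochastic differential equations explicitly: a four step scheme. \emph{Probab. Theory Related Fields} 98, 1994.

\bibitem{Weak} \emph{Optimal control and mean field games in weak formulation for stochastic Volterra equations}. Preprint, arXiv:2612.22430, 2026.

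\bibitem{PW} J. G. Propp and D. B. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms} 9, 1996.

\bibitem{Ts} B. S. Tsirelson. An example of a stochastic differential equation having no strong solution. \emph{Theory Probab. Appl.} 20, 1975.

\bibitem{Yor} M. Yor. Tsirel'son's equation in discrete time. \emph{Probab. Theory Related Fields} 91, 1992.

\end{thebibliography}
\end{document}
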